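# Smoothed Analysis of Generalized Benders Decomposition for Nonconvex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A. M. Geoffrion proved that generalized Benders decomposition reaches any tolerance $\epsilon>0$ in finitely many iterations, under compactness and continuity assumptions, when the subproblems are feasible concave programs with bounded multipliers. If the master problem is nonconvex, the number of iterations can grow like a power of $1/\epsilon$.

In this paper, the objective coefficients of the $n$ complicating variables are perturbed independently and uniformly by at most $\sigma$. Under Geoffrion's hypotheses, his Property $(P')$, and smoothness in the complicating variables, the unmodified procedure solves the perturbed problem globally in an expected $O(\log(1/\epsilon))$ iterations. The master set may be any compact set, and no nondegeneracy is assumed. For fixed $n$, the factor multiplying the logarithm is of order $\sigma^{-n/2}$, which is best possible. For smooth separable problems and for variable factor programs, this factor is polynomial in $n$ when the number of coupling constraints is fixed. Without $(P')$, the logarithmic bound fails. It is restored, for a convex master set and with all objective coefficients perturbed, by a procedure that solves only concave programs. For fixed $n$, their expected number is polynomial in the number of remaining variables and in the ratio of a smoothness constant to $\sigma$. The principal tool is an isolation theorem for arbitrary compact sets.

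## 1. Introduction

We study how quickly decomposition finds a global solution of

$$\underset{x,y}{\text{maximize}}\ f(x,y)+c^ty\quad\text{subject to}\quad G(x,y)\geqslant0,\quad x\in X,\quad y\in Y. \tag{1}$$

Here, $X\subseteq R^{n_1}$, $Y\subseteq R^n$, and $G$ has $m$ components. The variables $y$ are complicating: once they are fixed, a tractable subproblem in $x$ remains. Put

$$v(y)=\sup\{f(x,y):G(x,y)\geqslant0,\ x\in X\},\qquad L^*(y;u)=\sup_{x\in X}\{f(x,y)+u^tG(x,y)\}. \tag{2}$$

The method of Benders (Ref. 1), as generalized by Geoffrion (Ref. 2), approximates $v$ from above by the *cuts* $L^*(\cdot\,;u)$ belonging to optimal multipliers of earlier subproblems. Much of its appeal lies in the fact that $Y$ need not be convex and $v$ need not be concave.

The rate of convergence is least understood in just this situation. Ref. 2 proves finite termination and reports very short runs, but gives no rate. The general bounds now available for methods of this kind are of order $\epsilon^{-n}$ (Refs. 3–4), and a power of $1/\epsilon$ is unavoidable (Ref. 4 and Section 4.1). Geometric convergence has been proved for related exchange methods, but for convex problems satisfying nondegeneracy conditions (Refs. 5–6).

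We show that slow convergence is unstable. In the manner of Spielman and Teng (Ref. 7), the data $f,G,X,Y$ are chosen first, and $c$ is then drawn uniformly from $[-\sigma,\sigma]^n$. Accuracy always refers to the perturbed problem. Assuming that every subproblem is feasible and that the multipliers are bounded, we obtain three results.

(a) *Few complicating variables.* Suppose that the data have Lipschitz gradients in $y$ and that the supremum defining $L^*$ is attained at a point independent of $y$. The latter is Property $(P')$ of Ref. 2. Then, the expected number of iterations is at most
$$C_n(1+L/\sigma)^{n/2}\log_2(2+4LD/\epsilon).$$
Here, $D$ bounds the diameter of $Y$, $L$ is a smoothness constant of the cuts, and $C_n$ depends only on $n$. For small $\sigma$ and $\epsilon$, no choice of cuts can improve this by more than a factor depending on $n$.

(b) *Few coupling constraints.* For smooth separable problems and for variable factor programs, the expected number of iterations is logarithmic in $1/\epsilon$ and, for fixed $m$, polynomial in $n$ and $1/\sigma$. For bounded mixed-integer linear programs whose coupling matrix has fixed rank, Benders' procedure terminates *exactly* after an expected number of iterations polynomial in the input size and in the ratio of the cut slopes to $\sigma$. Without perturbation, rank one can require exponentially many.

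(c) *Problems without Property $(P')$.* Here, the procedure can be slow for every small perturbation. Suppose, however, that $X$ and $Y$ are compact and convex, that the data are concave in $x$ with Lipschitz gradients in $y$, and that the coefficients of $x$ are perturbed too. A subdivision procedure then solves the problem by means of concave programs alone. For fixed $n$, their expected number is logarithmic in $1/\epsilon$ and polynomial in $n_1$, $1/\sigma$, and the constants of the data. Without perturbation, this class is NP-hard already for $n=1$, since it includes quadratic programming with one negative eigenvalue (Ref. 8).

The closest smoothed results known to us concern integer programs (Refs. 9–10) and low-rank quasiconcave minimization over integral polytopes (Ref. 11). The former rest on the gap between the best and second-best solutions, as does the isolation lemma of Mulmuley, Vazirani, and Vazirani (Ref. 12). There is no such gap when some variables are continuous. Smoothed complexity and conditioning in continuous optimization have recently been studied by Cortild and Cartis (Ref. 13). For problems of type (c), see also the primal-relaxed dual method (Ref. 14) and Vavasis' scheme for indefinite quadratic programs, whose cost is polynomial in $1/\epsilon$ (Ref. 15).

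Our substitute for a gap is Theorem 2.1. It bounds the expected number of well-separated near-optimal points by an absolute constant, in every dimension. The change of variables in its proof is related to Ta-Shma's proof of the isolation lemma (Ref. 16) and to the perturbation lemma of Jensen (Ref. 17). The ellipsoids used to measure separation play the role that Macbeath regions play in polytope approximation (Ref. 18), where the exponent $n/2$ goes back to Dudley (Ref. 19).

Section 2 contains the general theory, and Section 3 the applications. Section 4 gives lower bounds and shows how a penalty removes the assumptions on feasibility and multipliers. The required facts about self-concordance are stated in an appendix. Throughout, $|\cdot|$ is the Euclidean norm, $|\cdot|_1$ is the sum norm, and $\omega_d$ is the volume of the unit ball of $R^d$.

## 2. Convergence under Random Costs

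The first subsection reduces the counting of iterations to the counting of separated near-optimal points. The second bounds the number of such points. The convergence theorems are proved in Section 2.3, and their hypothesis is verified in Section 2.4. Section 2.5 treats problems without Property $(P')$.

### 2.1. Statement of the Procedure

The following assumption is in force in Sections 2.1, 2.3, and 2.4. It is implied, with $U$ bounded, by the hypotheses of Theorem 2.5 of Ref. 2.

**Assumption (A).** The set $Y$ is nonempty and compact, with diameter at most $D>0$. There is a set $U$ of nonnegative multiplier vectors such that $L^*(\cdot\,;u)$ is finite and upper semicontinuous on $Y$ for each $u\in U$. For every $y\in Y$, the subproblem algorithm returns some $u\in U$ with $L^*(y;u)=v(y)$.

By weak duality, $v=\min_{u\in U}L^*(\cdot\,;u)$ on $Y$. Thus, $v$ is finite and upper semicontinuous. The procedure of Ref. 2 takes the following form.

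*Step (1).* Choose $y^0\in Y$ and solve its subproblem to obtain $u^0$. Put $k=1$.

*Step (2).* Let $y^k$ maximize $c^ty+\min_{j<k}L^*(y;u^j)$ over $Y$.

*Step (3).* Solve the subproblem at $y^k$ to obtain $u^k$, and compute
$$\gamma_k=\min_{j<k}L^*(y^k;u^j)-v(y^k).$$
If $\gamma_k\leqslant\epsilon$, stop. Otherwise, increase $k$ by 1 and go to Step (2).

The additional stopping test of Ref. 2, which uses the best value found so far, can only shorten the run. Let $N(\epsilon)$ be the number of iterations with $\gamma_k>\epsilon$.

**Remark 2.1.** A statement $\mathbb E\,N\leqslant C$ will mean that $N$ is bounded by a measurable function of $c$ whose expectation is at most $C$. One function serves for all starting points and all ways of breaking ties, including those that depend on $c$.

Let $S(c,\gamma)$ be the set of points of $Y$ at which $v(y)+c^ty$ is within $\gamma$ of its maximum. The master problem overestimates this maximum, so

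$$y^k\in S(c,\gamma_k). \tag{3}$$

Only one property of the cuts will be used.

**Definition 2.1.** A set $A\subseteq U$ is *$\delta$-regular*, where $\delta>0$, if there is a function $\phi:Y\to R$ such that, for each $u\in A$, the function $\phi-L^*(\cdot\,;u)$ extends to a convex $\delta$-Lipschitz function $h_u$ on $R^n$.

Nothing is required of $\phi$. In particular, regularity does not make $v$ concave.

**Lemma 2.1.** If $A$ is nonempty and $\delta$-regular, there is a convex $\delta$-Lipschitz function $h$ on $R^n$, independent of $c$, with the following property. Whenever $j<k$ and $u^j,u^k\in A$,

$$\gamma_k\leqslant h(y^k)+h(2y^j-y^k)-2h(y^j)\leqslant2\delta D. \tag{4}$$

**Proof.** Put $h=\sup_{u\in A}h_u$. Since $h\leqslant\phi-v$ on $Y$, this function is finite, convex, and $\delta$-Lipschitz. For $i=j,k$, we have $h(y^i)=h_{u^i}(y^i)=\phi(y^i)-v(y^i)$. Therefore,
$$\gamma_k\leqslant L^*(y^k;u^j)-v(y^k)=h(y^k)-h_{u^j}(y^k).$$
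By convexity,
$$h_{u^j}(y^k)\geqslant2h_{u^j}(y^j)-h_{u^j}(2y^j-y^k)\geqslant2h(y^j)-h(2y^j-y^k).$$
This proves the first inequality. The second follows from the Lipschitz bound. ∎

### 2.2. Isolation of Near-Optimal Points

Call $B:R^d\to R$ a *potential* if it is self-concordant and its Hessian $B''$ is everywhere positive definite (see the appendix). Write
$$\|e\|_z=(e^tB''(z)e)^{1/2}.$$
A sequence $z^1,z^2,\ldots$ is *$B$-separated* if $\|z^k-z^j\|_{z^j}>1$ whenever $j<k$. The next lemma converts (4) into separation of this kind.

**Lemma 2.2.** Let $h$ be convex and $\delta$-Lipschitz on $R^n$, and let $\delta,\gamma>0$. There is a potential $B$ on $R^n$ such that $|\nabla B|\leqslant16n\delta/\gamma$ everywhere and

$$\|e\|_y\leqslant1\quad\text{implies}\quad h(y+e)+h(y-e)-2h(y)\leqslant\gamma/2. \tag{5}$$

**Proof.** Put $\bar h=h+\delta|\cdot|$. This function is $2\delta$-Lipschitz, its second differences dominate those of $h$, and its epigraph contains no line. Let $\beta(y,t)$ be the barrier for this epigraph given by Theorem 5.2. Put $\alpha=4(n+1)/\gamma$ and
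$$B(y)=\min_{t>\bar h(y)}\{\alpha t+\beta(y,t)\}.$$
By (20), $-\partial_t\beta(y,t)\leqslant(n+1)/(t-\bar h(y))$. The expression in braces therefore tends to infinity at both ends of its range. It has a unique minimizer $t(y)$, at which $\partial_t\beta=-\alpha$. Consequently,

$$t(y)-\bar h(y)\leqslant\gamma/4. \tag{6}$$

The implicit function theorem shows that $t(\cdot)$ is of class $C^2$. Moreover, $\nabla B(y)=\nabla_y\beta(y,t(y))$.

For any $e$, the vector $(e,2\delta|e|)$ is a recession direction of the epigraph. By (20), the derivative of $\beta$ in this direction is nonpositive. Hence, $|\nabla B|\leqslant2\delta\alpha\leqslant16n\delta/\gamma$.

Now, put $w=(e,Dt(y)[e])$. Differentiating the identity $\partial_t\beta=-\alpha$ gives $D^2\beta[w,(0,1)]=0$. It follows that
$$D^2B(y)[e,e]=D^2\beta[w,w],\qquad D^3B(y)[e,e,e]=D^3\beta[w,w,w].$$
In the second identity, the term arising from the derivative of $w$ vanishes, because that derivative is a multiple of $(0,1)$. Thus, $B$ is a potential.

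Finally, if $\|e\|_y\leqslant1$, then both points $(y,t(y))\pm w$ belong to the epigraph, by Theorem 5.2. So $\bar h(y+e)+\bar h(y-e)\leqslant2t(y)$, and (6) gives (5). ∎

With a potential $B$ on $R^d$, associate the measure and the neighborhoods
$$d\mu(q)=\omega_d^{-1}\sqrt{\det B''(q)}\,dq,\qquad W(z,r)=\{q:\|z-q\|_q\leqslant r\},\quad0<r<1.$$
By (18), $W(z,r)$ contains the ellipsoid $\|q-z\|_z\leqslant r/(1+r)$ and is contained in the ellipsoid $\|q-z\|_z\leqslant r/(1-r)$. On $W(z,r)$, the density of $\mu$ differs from its value at $z$ by a factor between $(1-r)^d$ and $(1-r)^{-d}$. Therefore,

$$r^d(1-r)^{2d}\leqslant\mu(W(z,r))\leqslant r^d(1-r)^{-2d}. \tag{7}$$

If $W(z,r)$ meets $W(z',r)$, then (18) gives $\|z'-z\|_z\leqslant2r/(1-r)$. Hence, *for $r\leqslant1/3$, the points of a $B$-separated sequence have disjoint neighborhoods.*

**Theorem 2.1.** (*Isolation*). Let $Z\subseteq R^d$ be nonempty and compact, let $F:Z\to R$ be upper semicontinuous, and let $c$ be uniform on $[-\sigma,\sigma]^d$. Let $B$ be a potential with $|\nabla B|\leqslant b$ on $W(z,1/4)$ for every $z\in Z$. Suppose that $\gamma>0$ and

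$$64d^4\gamma b\leqslant\sigma. \tag{8}$$

Let $N_B(c)$ be the greatest length of a $B$-separated sequence of $\gamma$-optimal solutions of $\max_{z\in Z}\{F(z)+c^tz\}$. Then, $\mathbb E\,N_B\leqslant60$.

**Proof.** Put
$$r=1/(4d),\qquad r'=r(1+4r),\qquad\lambda=\gamma/r^3.$$
Let $T$ be the set of pairs $(c,q)$ such that $c\in[-\sigma,\sigma]^d$ and $q\in W(z,r)$ for some $z$ that is $\gamma$-optimal for $c$. This set is closed, because $Z$ is compact, $F$ is upper semicontinuous, and the optimal value is continuous in $c$. Let $T_c$ denote its section at $c$. Disjointness of the neighborhoods, (7), and $(1-r)^{2d}\geqslant1/2$ give

$$N_B(c)\leqslant2r^{-d}\mu(T_c). \tag{9}$$

For each $p\in R^d$, choose a point $\hat z(p)$ maximizing $F(z)+p^tz-\lambda B(z)$ over $Z$. We claim that

$$(c,q)\in T\ \text{ and }\ p=c+\lambda\nabla B(q)\quad\text{imply}\quad q\in W(\hat z(p),r'). \tag{10}$$

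To see this, write $\Delta(z,q)=B(z)-B(q)-\nabla B(q)^t(z-q)$. The point $\hat z=\hat z(p)$ also maximizes $F(z)+c^tz-\lambda\Delta(z,q)$. Compare it with a $\gamma$-optimal point $z$ for which $q\in W(z,r)$. Using (19), we obtain
$$\Delta(\hat z,q)\leqslant\Delta(z,q)+\frac\gamma\lambda\leqslant\frac{r^2}{2(1-r)}+r^3\leqslant\frac{r^2(1+4r)}2\leqslant\frac{r'^2}{2(1+r')}.$$
The last step uses $r'\leqslant4r$. The lower bound in (19) is strictly increasing in the distance, so $\|\hat z-q\|_q\leqslant r'$. This proves (10).

Now integrate over $T$. For each fixed $q$, the substitution $p=c+\lambda\nabla B(q)$ is a translation. It takes the relevant values of $c$ into the cube $Q=[-\sigma-\lambda b,\sigma+\lambda b]^d$. Two applications of Tonelli's theorem give
$$\int\mu(T_c)\,dc=\int_Q\mu\{q:(p-\lambda\nabla B(q),q)\in T\}\,dp.$$
By (10), (7), and $r'\leqslant1/(2d)$, the last integrand is at most
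$$r^d(1+1/d)^d\,(1-1/(2d))^{-2d}\leqslant4\mathrm e\,r^d.$$
This bound holds for each $p$ separately, so $\hat z(\cdot)$ need not be measurable. By (8), $\lambda b\leqslant\sigma/d$, and the volume of $Q$ is at most $\mathrm e(2\sigma)^d$. The right-hand side of (9) thus has expectation at most $8\mathrm e^2<60$. ∎

### 2.3. Theoretical Convergence

Two bounds will be given. The first contains no constant that is exponential in $n$. The second has the best possible dependence on $\sigma$.

**Theorem 2.2.** (*Few Classes of Cuts*). Suppose that (A) holds and that $U$ is the union of $J$ sets, each of which is $\delta$-regular with
$$\delta=\sigma/(2^{11}n^5).$$
Then, for every $\epsilon>0$,

$$\mathbb E\,N(\epsilon)\leqslant61\,J\log_2(2+\sigma D/\epsilon). \tag{11}$$

Moreover, for every $\gamma>0$, the expected number of iterations with $\gamma<\gamma_k\leqslant2\gamma$ is at most $60J$.

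**Proof.** Fix one of the sets, say $A$, and fix $\gamma>0$. Take $h$ from Lemma 2.1 and then $B$ from Lemma 2.2. Neither depends on $c$.

Consider the iterations with $u^k\in A$ and $\gamma<\gamma_k\leqslant2\gamma$. By (3), their trial points lie in $S(c,2\gamma)$. By (4) and (5), these points form a $B$-separated sequence. Theorem 2.1 applies with $F=v$ and with $2\gamma$ in place of $\gamma$, since
$$64n^4\cdot2\gamma\cdot16n\delta/\gamma=\sigma.$$
The expected number of these iterations is therefore at most 60. Summing over the sets proves the last assertion.

By (4), every iteration with $u^k\in A$, except possibly the first, has $\gamma_k\leqslant2\delta D$. It remains to sum over $\gamma=2^i\epsilon$, where $i\geqslant0$ and $2^i\epsilon<2\delta D$. There are at most $\log_2(2+\sigma D/\epsilon)$ such values. Adding one exceptional iteration for each set gives (11). ∎

**Theorem 2.3.** (*Few Complicating Variables*). Suppose that (A) holds and that $U$ is $L$-regular. Then, for every $\epsilon>0$,

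$$\mathbb E\,N(\epsilon)\leqslant(2600n)^n\,(1+L/\sigma)^{n/2}\log_2(2+4LD/\epsilon). \tag{12}$$

**Proof.** By (4), all gaps are at most $2LD$. As in the preceding proof, it suffices to fix $\gamma>0$ and consider the number $N_\gamma$ of iterations with $\gamma<\gamma_k\leqslant2\gamma$. We must show that
$$\mathbb E\,N_\gamma\leqslant(2600n)^n(1+L/\sigma)^{n/2}.$$

Let $\psi(c)$ be the optimal value of (1), and let $Q=[-\sigma,\sigma]^n$. For $y\in R^n$ and $c\in Q$, define
$$H(y)=\max_{a\in Q}\{a^ty-\psi(a)\},\qquad H_c(y)=H(y)-c^ty+\psi(c).$$
The function $H$ is convex and $\sigma\sqrt n$-Lipschitz, and $H\leqslant-v$ on $Y$. Hence, $H_c\geqslant0$ everywhere, and $H_c\leqslant2\gamma$ on $S(c,2\gamma)$.

Apply Lemma 2.2 to $H$ to obtain $B_1$. Apply it to the function $h$ of Lemma 2.1, with $A=U$, to obtain $B_2$. Let $W$ and $\mu$ refer to the potential $B=B_1+B_2$. Its local norms dominate those of $B_1$ and $B_2$. The trial points under consideration are therefore $B$-separated.

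Let $y$ be one of these points, and let $q\in W(y,1/3)$. Then, $\|q-y\|_y\leqslant1/2$, and (5) for $H$ yields
$$H_c(q)\leqslant2H_c(y)-H_c(2y-q)+\gamma/2\leqslant5\gamma.$$
Put $Q(q)=\{c\in Q:H_c(q)\leqslant5\gamma\}$. Disjointness of the neighborhoods and (7) now give

$$N_\gamma\leqslant(27/4)^n\,\mu\{q:c\in Q(q)\}. \tag{13}$$

We next bound the volume of $Q(q)$. If $c,c'\in Q(q)$ and $e^tB_1''(q)e\leqslant1$, then
$$0\leqslant H_c(q+e)+H_{c'}(q-e)\leqslant\gamma/2+10\gamma-(c-c')^te.$$
Thus, $Q(q)$ lies in an ellipsoid of volume $\omega_n(11\gamma)^n\sqrt{\det B_1''(q)}$. Take expectations in (13), and apply the Cauchy–Schwarz inequality:
$$\mathbb E\,N_\gamma\leqslant\Big(\frac{38\gamma}\sigma\Big)^n\int\sqrt{\det B_1''\,\det B''}\,dq\leqslant\Big(\frac{38\gamma}\sigma\Big)^n\Big(\int\det B_1''\,dq\int\det B''\,dq\Big)^{1/2}.$$
The gradient of a potential is injective, so the last two integrals are the volumes of the ranges of $\nabla B_1$ and $\nabla B$. These ranges lie in balls of radii $16n\sigma\sqrt n/\gamma$ and $16n(\sigma\sqrt n+L)/\gamma$. Hence,
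$$\mathbb E\,N_\gamma\leqslant\omega_n(608n^{3/2})^n(1+L/\sigma)^{n/2}.$$
The estimate $\omega_n\leqslant(2\pi\mathrm e/n)^{n/2}$ completes the proof. ∎

**Remark 2.2.** The potentials occur only in the analysis. The procedure is unchanged, and it need not know $\sigma$, $L$, or the classes of cuts. The theorems count iterations; they do not bound the effort of solving a nonconvex master problem.

### 2.4. Verification of Regularity

For a function $g$ differentiable on the convex hull of $Y$, put
$$[g]=\sup|\nabla g|+D\operatorname{Lip}(\nabla g),$$
where both terms are taken over that hull.

**Lemma 2.3.** Suppose that $L^*(\cdot\,;u)=\phi_0+g_u$ on $Y$ for all $u\in A$, where $\phi_0$ is arbitrary and $[g_u]\leqslant\delta/2$. Then, $A$ is $\delta$-regular.

**Proof.** Fix $\bar y\in Y$, and take $\phi(y)=\phi_0(y)+\delta|y-\bar y|^2/(4D)$. The function $\delta|y-\bar y|^2/(4D)-g_u(y)$ is convex on the convex hull of $Y$, and its gradient has norm at most $\delta$ there. The supremum of its tangent affine functions is the required extension. ∎

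**Corollary 2.1.** Suppose that (A) holds and that $|u|_1\leqslant R$ on $U$. Let $\Lambda>0$.

(i) Suppose that $[f(x,\cdot)]\leqslant\Lambda$ and $[G_i(x,\cdot)]\leqslant\Lambda$ for all $x$ and $i$. Suppose also that Property $(P')$ holds: for each $u\in U$, there is an $x_u\in X$ with $L^*(y;u)=f(x_u,y)+u^tG(x_u,y)$ on $Y$. Then, (12) holds with $L=2(1+R)\Lambda$.

(ii) Suppose that the problem is separable, that is, $f=f_1(x)+f_2(y)$ and $G=G^1(x)+G^2(y)$, and that $[G_i^2]\leqslant\Lambda$ for all $i$. Then,

$$\mathbb E\,N(\epsilon)\leqslant61\,(1+2^{13}n^5R\Lambda/\sigma)^m\log_2(2+\sigma D/\epsilon). \tag{14}$$

**Proof.** For (i), apply Lemma 2.3 with $\phi_0=0$.

For (ii), $L^*(y;u)$ equals $f_2(y)+u^tG^2(y)$ plus a constant. The multipliers within sum-norm distance $\delta/(2\Lambda)$ of a point $\bar u$ form a $\delta$-regular set, by Lemma 2.3 with $\phi_0=f_2+\bar u^tG^2$. In an $m$-dimensional normed space, a ball of radius $R$ is covered by at most $(1+2R/\rho)^m$ balls of radius $\rho$. Apply Theorem 2.2. ∎

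In (i), $x_u$ need not depend continuously on $u$. In (ii), $f_2$ need not be smooth, and the proof shows that constraints not involving $y$ may be omitted from the count $m$.

### 2.5. Problems without Property $(P')$

When the maximizer of the Lagrangian moves with $y$, a cut can have an error of first order near its trial point. Example 4.2 shows that perturbation alone does not cure this. The remedy is to localize $x$ as well as $y$, since a smooth problem is nearly separable on a small box. Subdivision in all coordinates would normally have exponential cost. Theorem 2.1 shows that it does not here.

Let $X$ and $Y$ be nonempty, compact, and convex. Put $Z=X\times Y$ and $d=n_1+n$, and let $D>0$ now bound the diameter of $Z$. Assume that $f$ and each $G_i$ are continuous on $Z$, concave in $x$, and differentiable in $y$. Assume that their $y$-gradients are $\Lambda$-Lipschitz as functions of $(x,y)$, where $\Lambda>0$. For a given $R\geqslant0$, consider

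$$\underset{z\in Z}{\text{maximize}}\ F(z)+c^tz,\qquad F=f+R\min\{0,G_1,\ldots,G_m\}, \tag{15}$$

with $c$ uniform on $[-\sigma,\sigma]^d$. Define
$$M=\lceil2^{13}d^7(1+R)\Lambda D/\sigma\rceil,\qquad\tau(r)=(1+R)\Lambda dr^2/M.$$

**Lemma 2.4.** Let $Q$ be a closed box with sides at most $r$. By solving at most $3M^n$ concave programs, one can either determine that $Q\cap Z$ is empty or find a point that is $2\tau(r)$-optimal for (15) restricted to $Q\cap Z$.

**Proof.** Write $Q=Q_x\times Q_y$, and find $\hat x\in X\cap Q_x$ if there is one. Divide each side of $Q_y$ into $M$ equal parts. In each of the $M^n$ resulting cells $C$ that meets $Y$, find $\hat y\in Y\cap C$. On $(X\cap Q_x)\times(Y\cap C)$, replace each $g\in\{f,G_1,\ldots,G_m\}$ by
$$g(x,\hat y)+\nabla_yg(\hat x,\hat y)^t(y-\hat y).$$
This function is separable and jointly concave. By the mean value theorem, it differs from $g$ by at most $\Lambda(r\sqrt d)(r\sqrt n/M)$. The resulting approximation of $F$ is concave and has error at most $\tau(r)$.

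Maximize the approximate objective on each cell, and return the maximizer with the best true value. Including the feasibility problems, at most $1+2M^n$ programs are solved. ∎

Call this operation *evaluating* $Q$. Choose $\bar z$ so that $Z\subseteq\bar z+[0,D]^d$.

*Step (1).* Draw $s$ uniformly from $[0,D]^d$, independently of $c$. Start a list with the single box $\bar z-s+[0,2D]^d$. Put $r=2D$.

*Step (2).* For $i=1,\ldots,d$ in turn, do the following. Replace every listed box by its two closed halves in coordinate $i$, and evaluate each half to accuracy $2\tau(r)$. Let $LBD$ be the best objective value found so far. Delete each box that misses $Z$ or whose returned point has value less than $LBD-2\tau(r)$.

*Step (3).* If $2\tau(r)\leqslant\epsilon$, stop with the best point found. Otherwise, halve $r$ and go to Step (2).

**Theorem 2.4.** (*Solution by Concave Programs*). Under the assumptions of this subsection, the procedure always returns an $\epsilon$-optimal solution of (15). The expected number of concave programs solved is at most

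$$1000\,d\,M^n\log_2(2+\sigma D/\epsilon). \tag{16}$$

Suppose, in addition, that every subproblem of the constrained problem
$$\max\{f(z)+c^tz:G(z)\geqslant0,\ z\in Z\}$$
is feasible and has an optimal multiplier vector with $|u|_1\leqslant R$. Then, one further subproblem yields a feasible $\epsilon$-optimal solution of that problem.

**Proof.** A box containing an optimal point returns a value within $2\tau(r)$ of the optimum, so it is never deleted. After every bisection stage, $LBD$ is therefore within $2\tau(r)$ of the optimum. This proves the first assertion. It also shows that every retained box meets the set $S$ of $4\tau(r)$-optimal points.

Fix a stage, and put $\rho=r/(4d)$. Apply Theorem 2.1 with $\gamma=4\tau(r)$ and $B(z)=|z-z_0|^2/(2\rho^2)$, where $z_0\in Z$. We may take $b=2D/\rho^2$. Condition (8) holds because
$$64d^4\cdot4\tau(r)\cdot2D/\rho^2=2^{13}d^7(1+R)\Lambda D/M\leqslant\sigma.$$
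A maximal separated subset of $S$ gives a cover of $S$ by at most $N_B(c)$ balls of radius $\rho$. This cover does not depend on $s$.

In each coordinate that has been divided, the dividing points belong to a uniformly shifted grid of spacing at least $r/2$. An interval of length $2\rho$ contains on average at most $1/d$ of them. The shifts in different coordinates are independent, so each ball meets on average at most $(1+1/d)^d\leqslant\mathrm e$ boxes. The expected number of retained boxes is thus at most $60\mathrm e<164$.

Each stage consequently requires an expected number of programs at most $2\cdot164\cdot3M^n$. After $j$ halvings of $r$, we have $2\tau(r)\leqslant4^{-j}\sigma D/1024$. Step (2) is therefore executed at most $\log_2(2+\sigma D/\epsilon)$ times, and (16) follows.

For the last assertion, note that $F=f$ at feasible points, while $F\leqslant f+u^tG$ whenever $u\geqslant0$ and $|u|_1\leqslant R$. For each $y$, the maximum of (15) over $x$ therefore equals the value of the constrained subproblem. Solve this subproblem at the returned $y$. ∎

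**Remark 2.3.** The accumulation of boxes around a solution is known in global optimization as the cluster problem (Ref. 20). In the procedure above, the expected length of the list is below 164 after every stage, whatever the dimension.

## 3. Application to Mixed-Integer and Variable Factor Programming

### 3.1. Mixed-Integer Linear Programming

Consider the linear case of Benders' problem,
$$f=p^tx+q^ty,\qquad G=Ax+Ty-a,\qquad X=\{x:x\geqslant0\}.$$
Let $Y$ be the set of points of a polytope that have specified coordinates integral. Assume that these data are rational, with total encoding length $\ell$.

**Theorem 3.1.** (*Exact Termination*). Suppose that $Y$ is nonempty and that every subproblem has an optimal solution. Suppose that the subproblem algorithm returns vertices $u$ of the dual feasible region satisfying $|T^tu|\leqslant L$. Then, with $\epsilon=0$, the procedure stops at an optimal solution, and
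$$\mathbb E\,N(0)\leqslant\ell^{O(1)}\,(1+2^{12}n^5L/\sigma)^{\operatorname{rank}T}.$$

**Proof.** The cuts are $L^*(y;u)=q^ty+u^t(Ty-a)$. There are finitely many, and an iteration with positive gap adds a new one. So the procedure stops.

The multipliers for which $T^tu$ lies in a given ball of radius $\delta$ form a $\delta$-regular set. All the vectors $T^tu$ lie in a subspace of dimension $\operatorname{rank}T$. Theorem 2.2 therefore applies with $J\leqslant(1+2L/\delta)^{\operatorname{rank}T}$.

Only finitely many sets of cuts can occur. For each, the master's optimal value is a convex function of $c$, and the optimal $y$ is unique wherever this function is differentiable. Thus, for almost every $c$, all master problems have unique solutions.

Fix the integer coordinates of such a solution, and write the master problem as a linear program with one extra variable for the minimum of the cuts. The solution is a vertex of a polyhedron whose description does not involve $c$. Vertices of rational polyhedra have encoding length polynomial in the dimension and in the length of the longest defining inequality (Ref. 21, Chapter 10). This applies first to the $u^j$ and then to the $y^k$.

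Each gap is a difference of two cuts at $y^k$. Every positive gap thus lies between $2^{-\ell^{O(1)}}$ and $2^{\ell^{O(1)}}$. Sum the last assertion of Theorem 2.2 over the dyadic intervals in this range. ∎

**Example 3.1.** Perturbation is necessary even for rank one. Let $g_i$ be the piecewise linear interpolant of $t^2$ at the integers of $[0,2^i]$. Then, $g_0(t)=t$. Since $g_i$ is increasing,
$$g_{i+1}(t)=2^{i+1}t-4^i+\min\{g_i(t'):|t-2^i|\leqslant t'\leqslant2^i\}.$$
Hence, $g_k(t)$ is the value of a linear program with $O(k)$ variables and constraints.

Let $y$ consist of the binary digits of an integer $t\in[1,2^k-1]$ and their pairwise products, the latter enforced by the usual linear inequalities. Both $t$ and $t^2$ are linear in $y$. Maximize $4^{-k}(t^2-g_k(t))$, with $c=0$. The coupling matrix has rank one, and we may take $L=2$.

Every point of $Y$ is optimal, so exact termination requires a tight cut at each of them. An affine function of $t$ agrees with $t^2$ at no more than two integers. At least $(2^k-1)/2$ cuts are therefore needed.

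### 3.2. Variable Factor Programming

Wilson's problem (Ref. 22), which was the principal application in Ref. 2, is not separable. We consider it with bounded allocations:

$$\text{maximize}\ f_0(y)+c^ty+\sum_{i=1}^ny_if_i(x^i)\quad\text{subject to}\quad\sum_{i=1}^ny_ix^i\leqslant a,\quad x^i\in[0,K]^m,\quad y\in Y. \tag{17}$$

Here, $a>0$, and $f_1,\ldots,f_n$ are concave and continuous. We allow $Y$ to be any nonempty compact subset of the nonnegative orthant, and $f_0$ to be any finite upper semicontinuous function. Integer activity levels, fixed charges, and economies of scale are thereby included.

The point $x=0$ is strictly feasible, so optimal multipliers exist. Evaluating the Lagrangian there shows that they satisfy $|u|_1\leqslant R$, where
$$R=\max_{x,y}\sum_iy_i\big(f_i(x^i)-f_i(0)\big)\Big/\min_ja_j.$$
The maximum is over $y\in Y$ and $x^i\in[0,K]^m$.

**Theorem 3.2.** (*Few Variable Factors*). For problem (17),
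$$\mathbb E\,N(\epsilon)\leqslant61\,(1+2^{12}n^{11/2}KR/\sigma)^m\log_2(2+\sigma D/\epsilon).$$

**Proof.** We have
$$L^*(y;u)=f_0(y)+u^ta+\pi(u)^ty,\qquad\pi_i(u)=\max_{x^i\in[0,K]^m}\{f_i(x^i)-u^tx^i\}.$$
Clearly, $|\pi(u)-\pi(\bar u)|\leqslant K\sqrt n\,|u-\bar u|_1$. The multipliers within sum-norm distance $\delta/(K\sqrt n)$ of $\bar u$ therefore form a $\delta$-regular set, with $\phi(y)=f_0(y)+\pi(\bar u)^ty$. Apply Theorem 2.2 with $J\leqslant(1+2KR\sqrt n/\delta)^m$. ∎

The number of factors appears in the exponent, and the number of activities only in the base. The number of constraints defining $Y$ does not appear. This agrees qualitatively with the experiments on random problems in Ref. 2, although the constants here are far too large to predict the counts observed there.

## 4. Discussion

We first show that the principal bounds and hypotheses cannot simply be improved or omitted. We then turn to problems whose subproblems may be infeasible.

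### 4.1. Sharpness of the Bounds

When either stopping test of Ref. 2 is met, the master's value exceeds the true optimum by at most $\epsilon$. The following examples bound the number of cuts needed to achieve this. They therefore apply to every rule for selecting trial points. In both, $Y=[1,3]^n$ and $\bar y=(2,\ldots,2)$.

**Example 4.1.** Let $\kappa\geqslant16\sigma$, and take
$$X=[0,4]^n,\qquad G=x-y,\qquad f=\tfrac\kappa2(|y|^2-|x|^2)-\sigma|y-\bar y|^2.$$
Then, $v(y)=-\sigma|y-\bar y|^2$. The unique multiplier at $\hat y$ is $\kappa\hat y$, and its cut is $v(y)+\frac\kappa2|y-\hat y|^2$. These multipliers form an $L$-regular set with $L=\kappa\sqrt n$, as is seen by taking $\phi=v+\frac\kappa2|y-\bar y|^2$.

Up to a constant, the perturbed objective is $-\sigma|y-y_c|^2$, where $y_c=\bar y+c/(2\sigma)$. Let $\epsilon<\sigma/4$. The shell
$$\sqrt{\epsilon/\sigma}\leqslant|y-y_c|\leqslant1/2$$
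lies in $Y$. At termination, each of its points $y$ must have a trial point $\hat y$ with $\frac\kappa2|y-\hat y|^2\leqslant\sigma|y-y_c|^2+\epsilon$. Hence,
$$|y-\hat y|\leqslant\theta|y-y_c|,\qquad\theta=2\sqrt{\sigma/\kappa}\leqslant1/2.$$

Give the shell the measure $|y-y_c|^{-n}dy$. Its total mass is $\frac n2\omega_n\ln(\sigma/(4\epsilon))$. A trial point at distance $t$ from $y_c$ serves only points with $2t/3\leqslant|y-y_c|\leqslant2t$. These points lie within $2\theta t$ of it, so their mass is at most $\omega_n(3\theta)^n$. For *every* $c\in[-\sigma,\sigma]^n$, the number of cuts is thus at least
$$\frac n2\Big(\frac\kappa{36\sigma}\Big)^{n/2}\ln\frac\sigma{4\epsilon}.$$
For $\epsilon\leqslant\sigma^2/(16\kappa)$, this matches (12) up to a factor depending only on $n$.

Now delete the term $-\sigma|y-\bar y|^2$ and put $c=0$. The balls of radius $\sqrt{2\epsilon/\kappa}$ about the trial points must then cover $Y$. Without perturbation, at least $(\kappa/(2\epsilon))^{n/2}$ cuts are needed.

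**Example 4.2.** Property $(P')$ cannot be omitted from Corollary 2.1(i). Take
$$X=[-1,1]^n,\qquad G=-x,\qquad f=x^ty-|y-\bar y|^2.$$
Add $a^tx+c^ty$ to the objective, with arbitrary $a,c\in[-\frac12,\frac12]^n$. Every subproblem has solution $x=0$. The unique multiplier at $\hat y$ is $\hat y+a$, and its cut is $v(y)+|y-\hat y|_1$.

Let $\epsilon\leqslant1/4$. At termination, each point within $\sqrt\epsilon$ of the optimum $\bar y+c/2$ must lie within $2\epsilon$ of a trial point. Comparing volumes shows that at least $(4\epsilon)^{-n/2}$ cuts are needed. Theorem 2.4 applies to this problem and gives a logarithmic bound.

### 4.2. Feasibility and Bounded Multipliers

Our theorems do not cover the feasibility cuts of Step (3B) in Ref. 2. These cuts can be avoided by a penalty. If the right-hand side is also perturbed, no constraint qualification is needed to choose its weight.

Let $Z=X\times Y$ be compact, let $f$ and $G$ be continuous, and let (1) be feasible. Let $\Omega>0$ bound the oscillation of the perturbed objective on $Z$, uniformly in $c$. For $t\geqslant0$, let $p(t)$ be the optimal value when the constraints are relaxed to $G_i+t\geqslant0$ for all $i$. For a given $\theta\geqslant0$, define the violation
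$$\xi(z)=\max\{0,-G_1(z)-\theta,\ldots,-G_m(z)-\theta\}.$$
The *penalized problem* is to maximize the perturbed objective minus $R\xi$ over $Z$.

**Theorem 4.1.** (*Random Right-Hand Side*). Let $\theta$ be uniform on $[0,\theta_0]$, let $0<\eta<1$, and put $R=4\Omega/(\eta\theta_0)$. For each $c$, the following holds with probability at least $1-\eta$. For all $\epsilon>0$, every $\epsilon$-optimal solution of the penalized problem has violation at most $2\epsilon/R$ and objective value at least $p(\theta)-\epsilon$.

**Proof.** The function $p$ is nondecreasing and right-continuous. It defines a measure $\nu$ of total mass at most $\Omega$. By the one-dimensional Hardy–Littlewood inequality, the union of the open intervals $I$ with $\nu(I)>(R/2)\operatorname{length}(I)$ has measure at most $4\Omega/R=\eta\theta_0$. For $\theta$ outside this union,
$$p(\theta+\xi)\leqslant p(\theta)+R\xi/2\qquad\text{for all }\xi\geqslant0.$$
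A point with violation $\xi$ therefore has penalized value at most $p(\theta)-R\xi/2$. The penalized optimum is at least $p(\theta)$. Both conclusions follow. ∎

The penalized problem has the form (15), so Theorem 2.4 applies to it under the concavity and smoothness assumptions of Section 2.5.

The results of Sections 2.3 and 2.4 carry over as well. If $X$ is convex and the data are concave in $x$, the minimax theorem gives the value of the penalized subproblem as
$$\min\{L^*(y;u)+\theta|u|_1:u\geqslant0,\ |u|_1\leqslant R\}.$$
The functions in braces dominate this value, and one of them is tight at each $y$. This is all that the proofs require of the cuts besides regularity, which is unaffected by added constants. Thus, with $\theta$ independent of $c$ and its other hypotheses retained, Corollary 2.1 holds for the penalized problem with the above value of $R$.

## 5. Appendix: Summary of Relevant Results on Self-Concordance

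A convex function $B$ of class $C^3$ on an open convex set is *self-concordant* if it tends to infinity at every boundary point and
$$|D^3B(z)[e,e,e]|\leqslant2\big(D^2B(z)[e,e]\big)^{3/2}\qquad\text{for all }z,e.$$
Convex quadratics are self-concordant, as are sums of self-concordant functions. As before, $\|e\|_z^2=D^2B(z)[e,e]$.

**Theorem 5.1.** Let $B$ be self-concordant on $R^d$, and put $r=\|z'-z\|_z$. If $r<1$, then, for all $e$,

$$(1-r)\|e\|_z\leqslant\|e\|_{z'}\leqslant(1-r)^{-1}\|e\|_z. \tag{18}$$

Furthermore,

$$\frac{r^2}{2(1+r)}\leqslant B(z')-B(z)-\nabla B(z)^t(z'-z)\leqslant\frac{r^2}{2(1-r)}. \tag{19}$$

The lower bound holds for all $r$, and the upper bound for $r<1$.

**Proof.** See Ref. 23, Section 5.1. The bounds given there for (19) are $r-\ln(1+r)$ and $-r-\ln(1-r)$, which imply those stated. ∎

**Theorem 5.2.** Let $C\subset R^d$ be a closed convex set with nonempty interior that contains no line. There is a self-concordant function $\beta$ on the interior of $C$, with positive definite Hessian, such that

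$$\nabla\beta(z)^t(z'-z)\leqslant d\qquad\text{for all interior }z\text{ and all }z'\in C. \tag{20}$$

Moreover, $z+w\in C$ whenever $z$ is interior and $D^2\beta(z)[w,w]\leqslant1$.

**Proof.** Take the universal barrier of Nesterov and Nemirovskii (Ref. 24), whose parameter is at most $d$ by the theorem of Lee and Yue (Ref. 25). The stated properties hold for every self-concordant barrier with that parameter on such a set; see Ref. 23, Sections 5.1 and 5.3. ∎
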